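# Learning Decision Policies with Independent Instruments: Sharp Limits on the Gain over Moment Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable (IV) methods for offline decision making often assume that the instrument is *independent* of the outcome noise, and then use only a *conditional mean* restriction. DML-IV (Shao et al., 2024) is one such method. We determine how much any learner can gain from the unused part of the assumption, in the worst case over hidden confounding. Suppose that the $k$-th moment norm of the noise is at most $m_k$, and let $\rho_N=(\sum_{k\le\lceil\ln N\rceil}1/m_k)^{-1}$. For every known first stage and every symmetric convex $d$-dimensional class of functions of the action, the minimax suboptimalities under the two assumptions satisfy
$$r_N^{\rm ind}\gtrsim\min\{r_N^{\rm mean}/\sqrt d,\ \rho_N\}.$$
A single family of linear models attains both terms. In particular, independence can make up for a failure of the moment restriction exactly when the moment bounds satisfy Carleman's condition, and with bounded outcomes the best resulting rate is $1/\ln N$. We also show that the classical rates for mildly ill-posed nonparametric IV regression remain optimal under full independence.

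## 1 Introduction

A policy learnt from offline data can be misled by hidden confounders. An airline that raises prices in busy periods, for example, will record high prices together with high sales. An *instrument*, such as the cost of fuel, helps by moving the price for reasons unrelated to demand.

Shao et al. (2024) study this *offline IV bandit* problem. They assume that the noise is additive and bounded, that the instrument is independent of it given the context, and that the instrument changes the distribution of the action. For their algorithm, DML-IV, they state an $O(N^{-1/2})$ suboptimality bound, whose proof also assumes a non-singular Jacobian. Their experiments show the error growing as the instrument weakens.

DML-IV uses independence only to conclude that the noise has conditional mean zero. Independence supplies infinitely many further equations, and these can identify effects that the mean cannot (Dunker et al., 2014; Loh, 2019; Saengkyongam et al., 2022). One might therefore hope to remove the Jacobian condition, or the dependence on instrument strength, without adding any assumption. The standard IV lower bounds do not exclude this, because the noise in their hard instances depends on the instrument.

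In this work, we find the limit of such improvements. Independence can save a factor of the dimension in sample size. It can also give a slow rate, fixed by the tails of the noise, where the mean gives nothing. For symmetric convex classes of functions of the action, these are the only possible gains.

**Novel Contributions.**

- For an arbitrary first stage, we construct models with *exactly independent* noise that are as hard to distinguish as their conditional means (Theorem 3.2).
- We deduce a suboptimality lower bound for every first stage and every class closed under shrinking and sign changes, including neural network classes (Theorem 3.3).
- We extend the mildly ill-posed lower bounds of Chen and Reiss (2011) and Chen and Christensen (2018) to independent, bounded noise (Theorem 3.4).
- We give an example in which our general bound is attained, in both the dimension and the tails of the noise (Theorem 4.1).

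### 1.1 Related Works

**IV Lower Bounds.** Minimax rates under the mean restriction go back to Hall and Horowitz (2005) and Chen and Reiss (2011). The reduction of the latter to indirect regression underlies later bounds (Chen and Christensen, 2018; Kim et al., 2025; Shen et al., 2025). It takes the noise to be $\mathbb E[h(A)\mid Z]-h(A)$ plus a Gaussian variable, which is generally not independent of $Z$. Our lower bounds hold in the smaller, independent model. We express them through a modulus of continuity, following Donoho and Liu (1991).

**Independent Instruments.** Dunker et al. (2014), Poirier (2017) and Centorrino et al. (2019) develop estimators that exploit independence. Saengkyongam et al. (2022) give a consistent estimator, and examples identified by independence but not by the mean. These guarantees place conditions on the joint law of the noise and the action, over which we take the worst case.

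The closest negative result is Theorem 3.4 of Loh (2019). For a binary instrument and finitely many actions, it gives two causal functions that both have independent residuals. Our construction allows any first stage, prescribed causal functions and prescribed tails, and is quantitative. Loh also uses polynomial equations to obtain finite identified sets, and quadratic equations appear in identification through heteroskedasticity (Rigobon, 2003). Theorem 4.1(b) builds on that idea.

**Couplings and Fourier Analysis.** Mao et al. (2019) study sums of dependent uniform variables. Whitmeyer (2026) shows that every mean-zero law is that of a difference of two identically distributed variables. We need one noise law that works for all instrument values at once. Our ingredients are classical: products of dilated kernels as in Ingham (1934), the generating function of the Bernoulli numbers, and the maximally flat polynomials used by Daubechies (1988). Lemma 4.2 is a quantitative form of a standard consequence of the Denjoy–Carleman theorem.

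## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable and $\|\cdot\|$ for the Euclidean norm of a vector or tensor. The Hellinger distance is defined by $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard inequalities
$$\mathrm{TV}\le d_H,\qquad d_H^2\le \mathrm{KL}\le\chi^2,\qquad d_H^2(P^N,Q^N)\le N d_H^2(P,Q).$$
Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the number $m_4$ defined below.

### 2.2 Contextual IV Setting

The data are $N\ge3$ independent copies of a context $C$, an instrument $Z$, an action $A$ and an outcome
$$R=h_0(C,A)+\xi .$$
All variables take values in Euclidean spaces, and the action set $\mathcal A$ is compact. The function $h_0$ belongs to a known class $\mathcal H$ of continuous functions bounded by $1$. In the notation of Shao et al. (2024), $\xi=\epsilon-\mathbb E[\epsilon\mid C]$.

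Write $X=(C,Z)$. We call the law of $(X,A)$ the *first stage* and give it to the learner. This only strengthens our lower bounds.

Fix numbers $1\le m_1\le m_2\le\dots\le\infty$ with $m_4<\infty$.

**Definition 2.1.** The *mean model* consists of all laws with the given first stage for which $h_0\in\mathcal H$, $\mathbb E[\xi\mid X]=0$, and $\mathbb E[|\xi|^k\mid X]\le m_k^k$ for all $k\ge1$. The *independent model* consists of those that also satisfy $\xi\perp\!\!\!\perp Z\mid C$.

Neither model otherwise restricts the dependence between $\xi$ and $A$. The moment bounds enter our results through
$$K=\lceil\ln N\rceil,\qquad \rho_N=\Big(\sum_{k=1}^K\frac1{m_k}\Big)^{-1}\in[1/K,\,m_1].$$

| Noise | $m_k$ | Order of $\rho_N$ |
|---|---|---|
| Bounded | $B$ | $B/\ln N$ |
| Sub-Gaussian | $\sqrt k$ | $1/\sqrt{\ln N}$ |
| Sub-exponential | $k$ | $1/\ln\ln N$ |
| Finitely many moments | eventually $\infty$ | $1$ |

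### 2.3 Offline IV Bandit

Given a test distribution of contexts, the suboptimality of a policy $\pi$ is
$$\mathrm{subopt}_h(\pi)=\mathbb E_{\rm test}\big[\max_a h(C,a)-h(C,\pi(C))\big].$$
Let $r_N^{\rm mean}$ be the infimum of all $r$ for which some learner achieves $\mathrm{subopt}_{h_0}(\hat\pi)\le r$ with probability at least $0.9$ throughout the mean model. Define $r_N^{\rm ind}$ likewise for the independent model. Clearly $r_N^{\rm ind}\le r_N^{\rm mean}$.

Put $\mathrm{osc}_g(c)=\max_a g(c,a)-\min_a g(c,a)$ and $\|g\|_{\rm osc}=\mathbb E_{\rm test}[\mathrm{osc}_g(C)]$. For any policy $\pi$, and any $\hat\pi$ that is greedy for $\hat h$,
$$\mathrm{subopt}_g(\pi)+\mathrm{subopt}_{-g}(\pi)=\|g\|_{\rm osc},\qquad \mathrm{subopt}_{h}(\hat\pi)\le\|\hat h-h\|_{\rm osc}.\tag{1}$$

### 2.4 Two-Stage IV Regression

Let $Th(X)=\mathbb E[h(C,A)\mid X]$. Two-stage methods solve $Th=\mathbb E[R\mid X]$. With an exact first stage, the DML-IV objective is $\|\hat s-Th\|_2^2$, where $\hat s$ estimates $\mathbb E[R\mid X]$. The stability of this equation for decision making is measured by
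$$\omega(\eta)=\sup\{\|g\|_{\rm osc}:g\in\mathcal H,\ \|Tg\|_2\le\eta\},\qquad\omega_N=\omega(N^{-1/2}).$$

## 3 Lower Bounds under Independence

We first build hard instances inside the independent model, and then turn them into lower bounds. Proofs are in Appendix A.

### 3.1 Indistinguishable Models with Independent Noise

We want an outcome $R$ for which both $R-\Delta(C,A)$ and $R+\Delta(C,A)$ are independent of $X$. Shifting a density by $\Delta$ applies the operator $e^{\Delta s}$, where $s$ stands for differentiation. The construction rests on the identity
$$\frac{\Delta s}{\sinh(\Delta s)}\,e^{\Delta s}=\Delta s\coth(\Delta s)+\Delta s.\tag{2}$$
Only the last term on the right depends on the sign of $\Delta$, and its conditional mean is $(T\Delta)s$. Thus, after applying the even operator $\Delta s/\sinh(\Delta s)$, the sign affects the entire conditional law of the residual only through $T\Delta$.

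These operators need not preserve positivity. We therefore apply them to a density that dominates its own derivatives.

**Lemma 3.1 (Noise law).** *There is an absolute constant $\Omega_1$ with the following property. For every $N\ge3$ there is an even, positive, entire probability density $\nu$ such that*
$$|\nu^{(k)}(y)|\le(\Omega_1/\rho_N)^k\,\nu(y)\qquad\text{for all }y\in\mathbb R,\ k\ge0,$$
*and $V\sim\nu$ satisfies $\|V\|_k\le m_k/100$ for $1\le k\le K$.*

**Theorem 3.2 (Indistinguishability).** *There is an absolute constant $\kappa>0$ with the following property. Fix any first stage, and measurable functions $h_*$ and $f$ of $(c,a)$ with $0\le f\le\kappa\rho_N$. To every measurable $h$ with $|h-h_*|=f$ one can assign laws $P_h$ and $\tilde P_h$ of $(X,A,R)$, both with this first stage, such that:*

*(a) Under $P_h$, the noise $R-h(C,A)$ is independent of $X$. Its law is symmetric, obeys all the moment bounds, and depends only on $N$ and $(m_k)$.*

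*(b) $\mathrm{TV}(P_h^N,\tilde P_h^N)\le0.005$.*

*(c) $\chi^2(\tilde P_h\,\|\,\tilde P_{h'})\le120\,\|T(h-h')\|_2^2$ for any two such functions $h,h'$.*

Each $P_h$ arises from the usual IV causal graph: draw $X$ and $\xi$ independently, and then draw $A$ from its conditional law given $(X,\xi)$. By (a), the lower bounds below hold even if the learner is told the law of the noise.

### 3.2 Suboptimality Bounds

Call $\mathcal H$ *balanced* if $th\in\mathcal H$ whenever $h\in\mathcal H$ and $|t|\le1$. Networks with a linear output layer and bounds on the magnitudes of their parameters form balanced classes.

Let $\Lambda\in[1,\infty]$ bound the ratio $\sup_c\mathrm{osc}_g(c)/\|g\|_{\rm osc}$ over all $g\in\mathcal H$ with $\|g\|_{\rm osc}>0$. Without contexts we can take $\Lambda=1$.

**Theorem 3.3 (Suboptimality bounds).** *Fix any first stage and any balanced class $\mathcal H$.*

*(a) We have $r_N^{\rm ind}\gtrsim\min\{\omega_N,\ \rho_N/\Lambda\}$. Whatever the value of $\Lambda$, we also have $r_N^{\rm ind}\gtrsim\rho_N\,\omega_N$.*

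*(b) If $\mathcal H$ is also compact, convex and of dimension $d$, then $r_N^{\rm mean}\lesssim\sqrt d\,\omega_N$. Consequently,*
$$\min\Big\{\frac{r_N^{\rm mean}}{\sqrt d},\ \frac{\rho_N}{\Lambda}\Big\}\ \lesssim\ r_N^{\rm ind}\ \le\ r_N^{\rm mean}.$$

The upper bound in (b) is attained by minimising the DML-IV objective with the exact first stage and a series estimator $\hat s$. No constant depends on the first stage, so the theorem covers instruments that weaken as $N$ grows. Since $\rho_N\ge1/\lceil\ln N\rceil$, independence never improves the exponent of a polynomial rate for a fixed class as in (b).

### 3.3 Nonparametric Rates

Theorem 3.2 treats all sign patterns at once, so it also supports arguments with many hypotheses.

**Theorem 3.4 (Nonparametric lower bounds).** *Suppose that there is no context, $\mathcal A=[0,1]$, and $\mathcal H$ is the unit Hölder ball of order $\beta>0$. Suppose that, for some $\alpha\ge0$ and $L$, every smooth $g$ with compact support in $(0,1)$ satisfies the Sobolev bound $\|Tg\|_2\le L\|g\|_{H^{-\alpha}(\mathbb R)}$. Then there is $\kappa'=\kappa'(\alpha,\beta,L)>0$ such that, for all large $N$,*
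$$r_N^{\rm ind}\ge\kappa'\Big(\frac{\ln N}{N}\Big)^{\frac{\beta}{2\beta+2\alpha+1}},\qquad \inf_{\hat h}\sup\ \mathbb E\int_0^1(\hat h-h_0)^2\ge\kappa' N^{-\frac{2\beta}{2\beta+2\alpha+1}},$$
*where the supremum is over the independent model. This holds even when $|\xi|\le1$.*

By (1), the first bound also applies to sup-norm estimation. Under matching conditions on $T$, these rates are attained by estimators that use only the mean restriction (Chen and Reiss, 2011; Chen and Christensen, 2018).

## 4 A Matching Example

Suppose that head office randomly proposes a change $Z$ to $d$ prices. A local manager, who can see demand, applies either $Z$ or $-Z$.

Formally, there is no context, $\mathcal A$ is the unit ball of $\mathbb R^d$, and
$$\mathcal H=\{h_\theta(a)=\langle\theta,a\rangle:\|\theta\|\le1\}.$$
The instrument is $0$ with probability $1/2$, and is otherwise uniform on the unit ball. The action is $A=SZ$, where $S\in\{-1,1\}$ and $\mathbb E[S\mid Z]=\gamma\in[0,1]$. The sign $S$ may depend on the noise.

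Here $Th_\theta=\gamma\langle\theta,Z\rangle$, $\mathbb E[ZZ^\top]=I/(2d+4)$ and $\|h_\theta\|_{\rm osc}=2\|\theta\|$. Hence
$$\omega_N\asymp\min\Big\{1,\frac{\sqrt d}{\gamma\sqrt N}\Big\},$$
with the convention $1/0=\infty$.

**Theorem 4.1 (Both gains are attained).** *In this example:*

*(a) $r_N^{\rm mean}\asymp\min\{1,\ d/(\gamma\sqrt N)\}$.*

*(b) If $\gamma\le d^{-1}N^{-1/4}$, then $r_N^{\rm ind}\lesssim\sqrt d/(\gamma\sqrt N)$.*

*(c) If $N\ge\max\{N_0,16^d\}$, where $N_0$ depends only on $m_4$, then $r_N^{\rm ind}\lesssim\rho_N$.*

*Under the conditions of both (b) and (c), Theorem 3.3(a) therefore gives*
$$r_N^{\rm ind}\asymp\min\Big\{\frac{\sqrt d}{\gamma\sqrt N},\ \rho_N\Big\}\asymp\min\{\omega_N,\rho_N\}.$$

### 4.1 Weak Instruments

The gain in (b) comes from the variance. Requiring the second moment of the residual to be constant in $Z$ confines the candidates for $\theta_0$ to two small clusters, however small $\gamma$ is. The weak mean signal then has to decide one binary question, instead of estimating $d$ coordinates.

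### 4.2 Instruments with No Effect on the Mean

When $\gamma=0$, every $\theta$ satisfies the mean restriction. However, if $t\langle\theta-\theta_0,Z\rangle=\pi$, then
$$e^{it(R-\langle\theta,A\rangle)}=-e^{it\xi}$$
whichever sign the manager chooses. At $Z=0$ the same quantity equals $+e^{it\xi}$. So a wrong $\theta$ violates independence, provided that the characteristic function of $\xi$ is not negligible at a frequency of order $1/\|\theta-\theta_0\|$. The next lemma guarantees this, and is a converse to Lemma 3.1.

**Lemma 4.2 (Detectable frequencies).** *If $\|\xi\|_k\le m_k$ for all $k$ and $0<\tau\le1/(20000\rho_N)$, then*
$$\max_{t\in[\tau,2\tau]}|\mathbb E e^{it\xi}|\ge N^{-1/16}/20.$$

Take $d=1$, $\gamma=0$ and bounded noise. The example then satisfies the additivity, independence, relevance and boundedness assumptions of Shao et al. (2024), and its minimax suboptimality is of order $1/\ln N$. Their additional identification condition is thus needed for a polynomial rate, whatever algorithm is used.

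**Corollary 4.3 (Carleman threshold).** *There exist a first stage and a balanced class with $\omega(0)>0$ and $r_N^{\rm ind}\to0$ if and only if $\sum_k1/m_k=\infty$.*

*Proof.* If the series diverges, apply Theorem 4.1(c) with $\gamma=0$. If it converges, then $\inf_N\rho_N>0$, and Theorem 3.3(a) gives $r_N^{\rm ind}\gtrsim\rho_N\,\omega(0)$. ∎

## 5 Conclusion

We have bounded what full independence can add to the mean restriction behind DML-IV, and shown that the bound is attained. The two gains are a factor $\sqrt d$ in suboptimality and a rate $\rho_N$ that needs no mean relevance.

These statements concern the worst case over confounding, with a known first stage. Larger gains remain possible for particular confounding mechanisms, or under control-function assumptions (Imbens and Newey, 2009). We have not determined which first stages allow the rate $\rho_N$ to be attained.

## Impact Statement

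This work is theoretical. It cautions against relying on independence-based estimators to compensate for a weak instrument when little is known about the confounding.

## References

- S. Centorrino, F. Fève and J.-P. Florens. Nonparametric instrumental regressions with (potentially discrete) instruments independent of the error term. arXiv:1905.07812, 2019.
- X. Chen and T. Christensen. Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. *Quantitative Economics*, 2018.
- X. Chen and M. Reiss. On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory*, 2011.
- I. Daubechies. Orthonormal bases of compactly supported wavelets. *Communications on Pure and Applied Mathematics*, 1988.
- D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.
- F. Dunker, J.-P. Florens, T. Hohage, J. Johannes and E. Mammen. Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression. *Journal of Econometrics*, 2014.
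- P. Hall and J. Horowitz. Nonparametric methods for inference in the presence of instrumental variables. *Annals of Statistics*, 2005.
- G. Imbens and W. Newey. Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica*, 2009.
- A. Ingham. A note on Fourier transforms. *Journal of the London Mathematical Society*, 1934.
- J. Kim, D. Meunier, A. Gretton, T. Suzuki and Z. Li. Optimality and adaptivity of deep neural features for instrumental variable regression. arXiv:2501.04898, 2025.
- I. Loh. Nonparametric identification and estimation with independent, discrete instruments. arXiv:1906.05231, 2019.
- T. Mao, B. Wang and R. Wang. Sums of standard uniform random variables. *Journal of Applied Probability*, 2019.
- A. Poirier. Efficient estimation in models with independence restrictions. *Journal of Econometrics*, 2017.
- R. Rigobon. Identification through heteroskedasticity. *Review of Economics and Statistics*, 2003.
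- S. Saengkyongam, L. Henckel, N. Pfister and J. Peters. Exploiting independent instruments: identification and distribution generalization. *ICML*, 2022.
- D. Shao, A. Soleymani, F. Quinzan and M. Kwiatkowska. Learning decision policies with instrumental variables through double machine learning. arXiv:2405.08498, 2024.
- Z. Shen, Z. Chen, D. Meunier, I. Steinwart, A. Gretton and Z. Li. Nonparametric instrumental variable regression with observed covariates. arXiv:2511.19404, 2025.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- M. Whitmeyer. By law, every zero-mean risk is the difference of two equally distributed risks. arXiv:2607.05460, 2026.

# Appendix

## A Omitted Proofs

Throughout, $U$ is independent of all other variables and has density $u(y)=2\cos^2(\pi y)$ on $[-\frac12,\frac12]$. Its Fisher information is $\int u'^2/u=4\pi^2$. For any probability density $p$, Cauchy–Schwarz gives
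$$\int\frac{(p*u')^2}{p*u}\le4\pi^2.\tag{3}$$
Also, $(\sqrt u)'$ has $L^2(\mathbb R)$ norm $\pi$. By this and data processing, every random variable $W$ independent of $U$ satisfies
$$d_H\big(\mathrm{Law}(W+U),\mathrm{Law}(W+U+b)\big)\le\pi|b|\qquad(b\in\mathbb R).\tag{4}$$

### A.1 Indistinguishable Models

**Proof of Lemma 3.1.** Let
$$\lambda(y)=\frac{6(y-\sin y)}{y^3}=3\int_0^1(1-t)^2\cos(ty)\,dt .$$
This function is even and entire. On $\mathbb R$ it satisfies $0<\lambda\le\min\{1,12/y^2\}$, so $|y|\lambda(y)\le4$. The product $(1+y^2)\lambda(y)$ is bounded away from zero. Since $\lambda(0)=1$ and $|\lambda'|\le1/4$, we have $\lambda(y)\ge1-|y|/4$. Fourier inversion gives $\int\lambda=3\pi$.

For $k\ge1$,
$$|\lambda^{(k)}(y)|\le3\Big|\int_0^1t^k(1-t)^2e^{ity}\,dt\Big|.$$
The polynomial $t^k(1-t)^2$ vanishes at both endpoints, and its first two derivatives are $O(k^2)$ on $[0,1]$. Two integrations by parts bound the right side by $O(k^2/(1+y^2))$. Hence $|\lambda^{(k)}|\le\Omega_0^k\lambda$ for an absolute constant $\Omega_0$.

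Write $\rho=\rho_N$ and set
$$g(y)=\lambda(y/\rho)\prod_{j=1}^K\lambda(y/m_j),$$
where a factor with $m_j=\infty$ equals $1$. Since $1/\rho+\sum_{j\le K}1/m_j=2/\rho$, the Leibniz rule gives $|g^{(k)}|\le(2\Omega_0/\rho)^kg$.

All factors lie in $[0,1]$, so $g(y)\ge1-|y|/(2\rho)$, and thus $\int g\ge\rho$. For $1\le k\le K$, apply $|y|\lambda(y/m_j)\le4m_j$ to the factors with $j\le k$:
$$\int|y|^kg(y)\,dy\le3\pi\rho\,(4m_k)^k\le(40m_k)^k\int g .$$
The density $\nu(y)\propto g(4000y)$ has the required properties, with $\Omega_1=8000\,\Omega_0$. ∎

**Proof of Theorem 3.2.** Take $\nu$ from Lemma 3.1 and put $\Omega=\Omega_1/\rho_N$.

*Step 1: operators.* Real power series $\Gamma(s)=\sum_k\Gamma_ks^k$ with finite norm $\|\Gamma\|_\Omega=\sum_k|\Gamma_k|\Omega^k$ form a commutative Banach algebra. Define $\Gamma[\nu]=\sum_k\Gamma_k\nu^{(k)}$. Then
$$|\Gamma[\nu]|\le\|\Gamma\|_\Omega\,\nu,\qquad\int\Gamma[\nu]=\Gamma_0,\qquad\Gamma[\nu](y+b)=(e^{bs}\Gamma)[\nu](y).\tag{5}$$
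The first property follows from Lemma 3.1. The second holds because all derivatives of $\nu$ are integrable, so $\int\nu^{(k)}=0$ for $k\ge1$. The third is Taylor's formula, with an absolutely convergent double series.

In particular, if $\Gamma_0=1$ and $\|\Gamma-1\|_\Omega\le\frac12$, then $\Gamma[\nu]$ is a probability density between $\frac12\nu$ and $\frac32\nu$.

*Step 2: construction.* Write $\Delta=h-h_*$, so that $|\Delta|=f$. For $x=(c,z)$, define
$$B(s)=\frac{f(c,a)s}{\sinh(f(c,a)s)},\qquad G_h(s)=\mathbb E\big[fs\coth(fs)\mid X=x\big]+T\Delta(x)\,s .$$
Both $w/\sinh w$ and $w\coth w$ extend analytically to $|w|<\pi$ with value $1$ at $0$. Moreover $f\Omega\le\kappa\Omega_1$ and $|T\Delta|\,\Omega\le\kappa\Omega_1$. So, for a small absolute $\kappa$,
$$\|B-1\|_\Omega\le0.1,\qquad\|G_h-1\|_\Omega\le0.1.$$
Both $B/G_h$ and $B/(G_hG_{h'})$ then have constant term $1$ and lie within $1.1/0.81-1<\frac12$ of $1$. By Step 1,
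$$q_h=(B/G_h)[\nu]\qquad\text{and}\qquad p=\big(B/(G_hG_{h'})\big)[\nu]$$
are, for each $(x,a)$, densities between $\frac12\nu$ and $\frac32\nu$.

Given $(X,A)$, draw $W\sim q_h$ and set $V=W-\Delta(C,A)$. Identity (2) gives $\mathbb E[Be^{\Delta s}\mid X]=G_h$. By (5), the conditional density of $V$ given $X$ is therefore
$$\mathbb E[q_h(\cdot+\Delta)\mid X]=\big(\mathbb E[Be^{\Delta s}\mid X]/G_h\big)[\nu]=\nu .$$
Thus $V\sim\nu$, independently of $X$. Define the two laws by
$$\tilde P_h:\ R=h+V+U=h_*+W+U,\qquad P_h:\ R=h+V\mathbf 1\{|V|\le m_K/2\}+U .$$

*Step 3: part (a).* Under $P_h$ the noise is an odd function of $(V,U)$. It is therefore symmetric and independent of $X$. The truncated variable has $L^k$ norm at most $m_k/2$, by Lemma 3.1 for $k\le K$ and by the truncation for $k>K$. Also $|U|\le\frac12\le m_k/2$.

*Step 4: part (b).* If $m_K=\infty$, the two laws coincide. Otherwise, Markov's inequality shows that the two samples differ with probability at most
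$$N\,50^{-K}\le(e/50)^K<0.005,$$
since $K\ge2$.

*Step 5: part (c).* We have $G_{h'}-G_h=T(h'-h)(x)\,s$, and hence $q_h-q_{h'}=T(h'-h)(x)\,p'$. Using $q_{h'}\ge p/3$ and (3),
$$\int\frac{((q_h-q_{h'})*u)^2}{q_{h'}*u}\le3\,\big(T(h-h')(x)\big)^2\int\frac{(p*u')^2}{p*u}\le12\pi^2\big(T(h-h')(x)\big)^2 .$$
Average over the first stage, and note that $12\pi^2<120$. ∎

### A.2 Suboptimality

**Proof of Theorem 3.3.** (a) We first show that $r_N^{\rm ind}\ge\|g\|_{\rm osc}/2$ whenever $g\in\mathcal H$ satisfies
$$\|Tg\|_2\le\frac1{100\sqrt N},\qquad\sup_c\mathrm{osc}_g(c)\le\kappa\rho_N.\tag{6}$$

Write $g=\bar g+\Delta$, where $\bar g(C)=\mathbb E[g\mid C]$. Then $|\Delta|\le\kappa\rho_N$ and $\|Tg\|_2^2=\|\bar g\|_2^2+\|T\Delta\|_2^2$. Apply Theorem 3.2 with $h_*=0$ to the pair $\pm\Delta$, and add $\pm\bar g(C)$ to the outcomes. This gives two laws in the independent model, with causal functions $\pm g$.

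By Theorem 3.2(c), inequality (4) and the triangle inequality, their untruncated versions have Hellinger distance at most
$$2\sqrt{120}\,\|T\Delta\|_2+2\pi\|\bar g\|_2\le30\|Tg\|_2 .$$
The laws of the two samples are therefore within $0.31$ in total variation. By (1), no policy has suboptimality below $\|g\|_{\rm osc}/2$ for both $g$ and $-g$. A learner achieving this with probability $0.9$ under each law would force a total variation distance of at least $0.8$. This proves the claim.

Now take any $g\in\mathcal H$ with $\|Tg\|_2\le N^{-1/2}$ and $\|g\|_{\rm osc}>0$. Multiplying it by $\min\{1/100,\ \kappa\rho_N/\sup_c\mathrm{osc}_g(c)\}$ gives a member of $\mathcal H$ that satisfies (6). Since $\sup_c\mathrm{osc}_g(c)\le\min\{2,\Lambda\|g\|_{\rm osc}\}$,
$$r_N^{\rm ind}\ge\frac12\min\Big\{\frac{\|g\|_{\rm osc}}{100},\ \kappa\rho_N\max\Big\{\frac{\|g\|_{\rm osc}}2,\frac1\Lambda\Big\}\Big\}.$$
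Taking the supremum over $g$ and using $\rho_N\le m_4$ gives both bounds.

(b) Let $(e_j)$ be an orthonormal basis of $T(\mathrm{span}\,\mathcal H)$, which has dimension at most $d$. Put
$$\hat s=\sum_j\Big(\frac1N\sum_iR_ie_j(X_i)\Big)e_j .$$
This is unbiased for $Th_0$, and $\mathbb E[R^2\mid X]\le(1+m_2)^2$. So, with probability at least $0.9$,
$$\|\hat s-Th_0\|_2\le\eta:=(1+m_2)\sqrt{10d/N}.$$
On this event, a minimiser $\hat h\in\mathcal H$ of $\|\hat s-Th\|_2$ satisfies $\|T(\hat h-h_0)\|_2\le2\eta$. Since $(\hat h-h_0)/2\in\mathcal H$, its greedy policy has suboptimality at most $2\omega(\eta)$ by (1). Finally, balancedness gives $\omega(t\eta')\le t\,\omega(\eta')$ for $t\ge1$, so $\omega(\eta)\lesssim\sqrt d\,\omega_N$. ∎

**Proof of Theorem 3.4.** Let $\psi$ be the derivative of order $\lceil\alpha\rceil+1$ of a nonzero smooth function with compact support in $(0,1)$. Then $\max\psi>0$ and $\int|t|^{-2\alpha}|\hat\psi(t)|^2dt<\infty$. For $0\le j<J$, set
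$$\psi_j(a)=bJ^{-\beta}\psi(Ja-j).$$
By scaling, $\|T\psi_j\|_2^2\le L'b^2J^{-(2\beta+2\alpha+1)}$, where $L'$ depends only on $\alpha$ and $L$.

For a small constant $b$, all sums $h_\sigma=\sum_j\sigma_j\psi_j$ with $\sigma\in\{0,1\}^J$ lie in $\mathcal H$. The supports are disjoint, so $|h_\sigma-h_*|=|h_*|$ for $h_*=\frac12\sum_j\psi_j$. Both choices of $J$ below grow polynomially in $N$, whereas $\rho_N\ge1/K$. Theorem 3.2 therefore applies for large $N$.

For estimation, take $J=\lceil N^{1/(2\beta+2\alpha+1)}\rceil$. For small $b$, the laws $P_{h_\sigma}^N$ at neighbouring vertices are within $1/2$ in total variation. Assouad's lemma (Tsybakov, 2009, Chapter 2) bounds the risk below by a constant times $\sum_j\int\psi_j^2$, which is of order $J^{-2\beta}$.

For policies, take $J=\lceil(N/\ln N)^{1/(2\beta+2\alpha+1)}\rceil$ and use the hypotheses $\psi_0,\dots,\psi_{J-1}$. For small $b$, the pairwise KL divergences of the laws $\tilde P_{\psi_j}^N$ are at most $0.1\ln J$. By Fano's inequality, every rule for guessing $j$ has average error at least $0.9-\ln2/\ln J\ge\frac12$. Under the laws $P_{\psi_j}^N$, its average error is at least $0.495$. An action outside $(j/J,(j+1)/J)$ has suboptimality $bJ^{-\beta}\max\psi$ for $\psi_j$, which proves the bound. ∎

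### A.3 Detectable Frequencies

**Proof of Lemma 4.2.** For $k\ge1$, let
$$p_k(w)=\sum_{j=k}^{2k-1}\binom{2k-1}{j}w^j(1-w)^{2k-1-j}.$$
Its monomials have degrees in $[k,2k-1]$, and the absolute values of its coefficients sum to at most $3^{2k-1}\le9^k$. The difference $1-p_k$ is the same sum over $0\le j<k$, and each of those terms contains the factor $(1-w)^k$. Hence
$$|1-p_k(w)|\le9^k|1-w|^k\qquad\text{for }|w|=1.$$

Let $n$ be the largest integer of the form $2^j-1$ with $n\le1+K/40$. Then $K/80<n\le K$ and $9^n\le10N^{1/16}$. Let $\mathcal K=\{1,2,4,\dots,(n+1)/2\}$, whose elements sum to $n$. Since $(m_k)$ is nondecreasing,
$$\Sigma:=\sum_{k\in\mathcal K}\frac k{m_k}\ge\sum_{j=1}^n\frac1{m_j}\ge\frac n{K\rho_N}\ge\frac1{80\rho_N}.$$

Put $t_k=\tau/(\Sigma m_k)$ and
$$F(y)=\prod_{k\in\mathcal K}p_k(e^{it_ky}).$$
Factors with $m_k=\infty$ equal $1$ and can be omitted. Since $\sum_kkt_k=\tau$, the function $F$ is a finite combination of exponentials $e^{ity}$ with $t\in[\tau,2\tau]$. The absolute values of its coefficients sum to at most $9^n$.

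The factors before the one indexed by $k$ have product of modulus at most $9^{k-1}$. Telescoping gives
$$|F(y)-1|\le\sum_{k\in\mathcal K}(81\,t_k|y|)^k.$$
As $81\tau/\Sigma<1/3$, we obtain $\mathbb E|F(\xi)-1|\le\sum_{k\ge1}3^{-k}=\frac12$. Therefore
$$\tfrac12\le|\mathbb EF(\xi)|\le9^n\max_{t\in[\tau,2\tau]}|\mathbb Ee^{it\xi}|,$$
and the bound on $9^n$ completes the proof. ∎

### A.4 The Matching Example

A coordinate of a uniform point in the unit ball has density $v_d(1-y^2)^{(d-1)/2}$, where $\frac12\le v_d\le\sqrt d$. This density is at most $\sqrt d$ everywhere, and at least $2^{-d}$ on $[-\frac12,\frac12]$. By (1), an estimate $\hat\theta$ yields suboptimality at most $2\|\hat\theta-\theta_0\|$.

**Proof of Theorem 4.1(a).** The upper bound follows from Theorem 3.3(b) and the trivial bound $2$.

For the lower bound, put $b=\frac1{25}\min\{1,d/(\gamma\sqrt N)\}$. Draw $\theta$ uniformly from $\{\pm b/\sqrt d\}^d$, and let $R=\gamma\langle\theta,Z\rangle+U$. The noise $U+(\gamma-S)\langle\theta,Z\rangle$ has conditional mean zero and is bounded by $1$, so these laws lie in the mean model.

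By (4), neighbouring vertices have $d_H^2\le2\pi^2\gamma^2b^2/d^2$. Their samples are therefore within $0.2$ in total variation. For any learnt action $\hat a$, the fraction $\Phi$ of coordinates with $\hat a_j\theta_j\le0$ then has mean at least $0.4$. Hence $\mathbb P(\Phi\ge0.2)\ge\frac14$. Finally, since $\|\hat a\|\le1$,
$$\mathrm{subopt}_{h_\theta}(\hat a)=b-\langle\theta,\hat a\rangle\ge\frac b2\|\hat a-\theta/b\|^2\ge\frac b2\Phi .$$
Thus $r_N^{\rm mean}\ge b/10$. ∎

**Proof of Theorem 4.1(b).** We may assume $\gamma>0$. Split the sample into two halves.

*Step 1: a confidence set.* Let $\sigma^2=\mathbb E\xi^2=2\mathbb E[R^2\mathbf 1\{Z=0\}]$ and
$$M(\theta)=\mathbb E\big[\big((R-\langle\theta,A\rangle)^2-\sigma^2\big)Z^{\otimes4}\big].$$
Independence gives $M(\theta_0)=0$. Define $\hat M$ by replacing both expectations with averages over the first half.

After expanding the square, the error is controlled by the errors of the sample means of
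$$R^2Z^{\otimes4},\quad RA\otimes Z^{\otimes4},\quad A^{\otimes2}\otimes Z^{\otimes4},\quad Z^{\otimes4},\quad R^2\mathbf 1\{Z=0\}.$$
Each of these has expected squared norm $\lesssim1$. So, for some $\eta\asymp N^{-1/2}$, we have $\sup_{\|\theta\|\le1}\|\hat M(\theta)-M(\theta)\|\le\eta$ with probability at least $0.95$. On this event, the compact set
$$\hat\Theta=\{\theta:\|\theta\|\le1,\ \|\hat M(\theta)\|\le\eta\}$$
contains $\theta_0$, and $\|M\|\le2\eta$ on it.

*Step 2: two clusters.* Take distinct $\theta_1,\theta_2,\theta_3\in\hat\Theta$, with pairwise distances $\ell_1\le\ell_2\le\ell_3$. Put $y_i=\langle\theta_i,Z\rangle$. The polynomial $p(y)=(R-Sy)^2-\sigma^2$ is monic and quadratic, so
$$(y_2-y_3)p(y_1)+(y_3-y_1)p(y_2)+(y_1-y_2)p(y_3)=D,$$
where $D=(y_1-y_2)(y_1-y_3)(y_2-y_3)$.

Multiply by $D$ and take expectations. Each term on the left becomes the inner product of some $M(\theta_i)$ with a rank-one tensor of norm at most $\ell_1\ell_2\ell_3^2$. Hence
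$$\mathbb ED^2\le6\eta\,\ell_1\ell_2\ell_3^2.$$

Given $Z\ne0$, each factor $|y_i-y_j|$ falls below $\|\theta_i-\theta_j\|/(12\sqrt d)$ with probability at most $1/6$. A union bound gives $\mathbb ED^2\gtrsim(\ell_1\ell_2\ell_3)^2/d^3$. Combining the two bounds, $\ell_1^2\le\ell_1\ell_2\lesssim d^3\eta$.

So, for some $r_0\asymp d^{3/2}N^{-1/4}$, no three points of $\hat\Theta$ are pairwise at least $r_0$ apart. If $\theta',\theta''$ attain the diameter of $\hat\Theta$, then $\theta_0$ is within $r_0$ of one of them.

*Step 3: choosing a cluster.* If $\theta'=\theta''$, output this point. Otherwise, let $e$ be the unit vector along $\theta'-\theta''$. Let $\hat y$ be the average of $(2d+4)\gamma^{-1}R\langle e,Z\rangle$ over the second half.

Given the first half, $\hat y$ has mean $\langle e,\theta_0\rangle$ and variance $\lesssim d/(\gamma^2N)$. With probability at least $0.95$, its error is therefore at most some $r_1\asymp\sqrt d/(\gamma\sqrt N)$. Output the candidate whose inner product with $e$ is closer to $\hat y$.

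If the output is not within $r_0$ of $\theta_0$, then the other candidate is. Both inner products are then within $r_0+r_1$ of $\hat y$, so $\|\theta'-\theta''\|\le2(r_0+r_1)$. In either case the error is at most $3r_0+2r_1$. The condition on $\gamma$ gives $r_0\lesssim r_1$. ∎

**Proof of Theorem 4.1(c).** Put $b=N^{-1/16}/20$, and define
$$w_v(z)=\max\{0,\ b-|\langle v,z\rangle-\pi|\},\qquad\bar w_v=\mathbb Ew_v(Z).$$
For $\|\theta\|\le1$, $0\le t\le K$ and $\|v\|\le20$, let
$$\Psi_{\theta,t,v}=e^{it(R-\langle\theta,A\rangle)}\big(w_v(Z)-2\bar w_v\mathbf 1\{Z=0\}\big).$$
Let $\hat\theta$ minimise the supremum over $(t,v)$ of the modulus of the sample mean of $\Psi_{\theta,t,v}$.

These functions are bounded by $1$ and are $O(|R|+K)$-Lipschitz in their $2d+1$ parameters. Apply Hoeffding's inequality on a net of mesh $1/N$, and Markov's inequality to the sample mean of $|R|$. With probability at least $0.9$, all sample means are then within a constant times $\sqrt{d\ln N/N}$ of their expectations. Independence gives $\mathbb E\Psi_{\theta_0,t,v}=0$. Since $d\le\ln N$, on this event
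$$\sup_{t,v}|\mathbb E\Psi_{\theta,t,v}|\lesssim\frac{\ln N}{\sqrt N}\qquad\text{at }\theta=\hat\theta.\tag{7}$$

Now take any $\theta$ with $\varepsilon:=\|\theta-\theta_0\|\ge2\cdot10^5\rho_N$. Lemma 4.2 with $\tau=10/\varepsilon$ gives $t\in[10/\varepsilon,20/\varepsilon]$ such that $\varphi=\mathbb Ee^{it\xi}$ satisfies $|\varphi|\ge b$. We have $t\le K$ because $\rho_N\ge1/K$. Put $v=t(\theta-\theta_0)$. Then $10\le\|v\|\le20$ and
$$t(R-\langle\theta,A\rangle)=t\xi-S\langle v,Z\rangle .$$

Wherever $w_v(Z)>0$, we have $|e^{-iS\langle v,Z\rangle}+1|\le b$ for both values of $S$. Since $\xi$ is independent of $Z$, it follows that
$$|\mathbb E\Psi_{\theta,t,v}+2\varphi\bar w_v|\le b\bar w_v,\qquad\text{so}\qquad|\mathbb E\Psi_{\theta,t,v}|\ge b\bar w_v .$$

Given $Z\ne0$, the density of $\langle v,Z\rangle$ is at least $2^{-d}/20$ on $[\pi-b,\pi+b]$. Hence $\bar w_v\ge2^{-d}b^2/40$. As $2^{-d}\ge N^{-1/4}$,
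$$|\mathbb E\Psi_{\theta,t,v}|\gtrsim N^{-7/16}.$$
For $N\ge N_0$, this is incompatible with (7). Therefore $\|\hat\theta-\theta_0\|<2\cdot10^5\rho_N$ with probability at least $0.9$. ∎
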